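# Multi-Agent Optimal Transport Reaches the Quantization Limit in log\* N Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the stochastic transport process of Krishnan and Martínez when it is run by finitely many agents. We take $N$ agents in the unit square, a uniform target, exact Kantorovich potentials and an inactive step bound. From any configuration at a fixed positive distance from the target, the Wasserstein error after $k\ge1$ stages is of order $\sqrt{L_k/N}$, where $L_k$ is the $k$-fold iterated logarithm of $N$, truncated below at one. The upper and lower bounds match uniformly in $k$ and $N$. Thus the agents are more accurate than an independent sample of the target from the second stage on, and they reach the best possible order $N^{-1/2}$ after $\log^*N+O(1)$ stages. The lower bound comes from showing that Poisson statistics are handed from each stage to the next, on a logarithmically smaller scale.

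## 1 Introduction

We consider $N$ agents that must spread over a planar domain according to a target probability measure $\mu^*$. Krishnan and Martínez [1] proposed a stochastic feedback law for this task. At each stage, a Kantorovich potential $\phi$ from the current distribution to $\mu^*$ is computed. An agent at $x$ then moves to a uniformly chosen minimizer of $|x-z|+\phi(z)$ within a step bound. The analysis in [1] concerns absolutely continuous distributions, and the error for finite $N$ is examined by simulation.

There are two natural guesses for that error. Since the agents randomize independently, one may expect the error $\sqrt{\log N/N}$ of an independent sample of $\mu^*$ [2]. Since they use feedback, one may hope for $N^{-1/2}$, which no $N$ points can beat. We ask which guess is right, and how many potentials must be computed to get there.

**Related work.** The planar rate for independent samples is due to Ajtai, Komlós and Tusnády [2]. Exact asymptotics were found for the quadratic cost in [3], and recently for all powers $q\ge1$ on the torus in [4]. Bobkov and Ledoux [5] prove the upper bound for independent points with different laws. Their result gives $O(\sqrt{\log N/N})$ at every stage of the process studied here.

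The closest construction is the *hyperuniformerer* of Klatt, Last, Lotz and Yogeshwaran [6]. They show that resampling each point of a stationary process in its cell of an equal-volume partition produces a hyperuniform process. One stage of our process is a finite-volume operation of this type. Planar transport bounds without the logarithm follow from quantitative forms of hyperuniformity [7, 8]. Those results do not say when, or whether, an iteration produces the required decay.

For the quadratic cost, Mérigot, Santambrogio and Sarrazin [9] bound the error after moving well-separated points to the barycenters of their cells. Iterated descent along Wasserstein-1 potentials is studied in [10], which gives a criterion for improvement in one step. We know of no earlier sharp rate for iterated resampling in transport cells.

Our lower bound borrows a strategy from Huesmann, Mattesini and Otto [11], who exclude stationary optimal Poisson matchings for the quadratic cost by comparing local upper and lower matching bounds. Their upper bound uses harmonic approximation. We use a concave function of the averaged gradient instead, in the manner of Burkholder's method [12]. For anisotropic matching estimates in general, see [13].

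**Contributions.** We prove that each stage takes exactly one more logarithm in the error, both in expectation and with high probability. The upper bound is a short argument based on an inequality from [5]. The main contribution is the matching lower bound at every stage. It must be proved for dependent points, and it requires control of typical cells, which the mean transport cost does not provide.

**Paper outline.** Section 2 fixes notation and states the results we quote. Section 3 defines the process and states the main theorem. Section 4 develops the ingredients of the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Mathematical preliminaries

### 2.1 Notation

Let $\Omega=[0,1]^2$, let $\mu^*$ be the uniform measure on $\Omega$, and let $N\ge3$. We write $|B|$ for the area of a set $B$ and $\langle f\rangle_B$ for the average of $f$ over $B$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Set
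$$L_0=N,\qquad L_{k+1}=\max\{1,\log L_k\},\qquad \log^*N=\min\{k:L_k=1\}.$$
The same recursion defines $\log^*x$ for real $x\ge1$.

A finite configuration $\omega$ is identified with its counting measure, and $\xi=\omega-dx$ is its discrepancy. Poisson processes have unit intensity. For a Lipschitz function $\phi$ and a square $B$, we put $m_B=\langle\nabla\phi\rangle_B$.

### 2.2 Kantorovich duality and random matching

The optimal transport cost between probability measures on $\Omega$ is
$$W(\mu,\nu)=\max\Big\{\int\phi\,d(\mu-\nu):\ \phi\text{ is 1-Lipschitz}\Big\}.$$
A maximizer is a *Kantorovich potential*. We use three known results.

**(F1)** [5, Proposition 2]. With $f_\mu(p)=\int e^{\mathrm i p\cdot x}d\mu(x)$, for every $t>0$,
$$W(\mu,\nu)\le\Big(\sum_{p\in\mathbb Z^2\setminus\{0\}}|p|^{-2}e^{-2|p|^2t}|f_\mu(p)-f_\nu(p)|^2\Big)^{1/2}+4\sqrt t .$$

**(F2)** [11, Lemma 2.7]. For a Poisson process and a square $S$ of sufficiently large side $s$,
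$$\mathbb E\sup\Big\{\int g\,d\xi:\ g\text{ is 1-Lipschitz and vanishes outside }S\Big\}\ge c\,s^2\sqrt{\log s}.$$

**(F3)** Le Cam's inequality [14]. Take independent points with laws $P_i$ such that $\sum_iP_i$ is Lebesgue measure on a set $B$. The law of their configuration in $B$ is within $\sum_iP_i(B)^2$ of the Poisson law in total variation. This form follows by coupling each Bernoulli count with a Poisson count of the same mean.

## 3 Iterative transport of finitely many agents

Let $x_1(k),\dots,x_N(k)$ be the positions at stage $k$, with distinct initial positions. Let $\widehat\mu_k$ be their empirical measure, and let $\phi_k$ be a potential from $\widehat\mu_k$ to $\mu^*$. We apply the update rule of [1, Theorem 2] to $\widehat\mu_k$. Given the past, the agents independently draw
$$x_i(k+1)\ \text{ uniformly from }\ \operatorname*{arg\,min}_{z\in\Omega,\ |z-x_i(k)|\le\epsilon}\ |x_i(k)-z|+\phi_k(z).\tag{1}$$

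**Assumption 1 (Inactive step bound).** The step bound satisfies $\epsilon\ge\operatorname{diam}\Omega=\sqrt2$.

For an absolutely continuous distribution, the set of minimizers is a segment for almost every starting point. At an atom it is two-dimensional. It is a cell of the weighted Voronoi partition known from semi-discrete transport [15].

**Lemma 1 (Minimizers are transport cells).** *Let $x_1,\dots,x_N$ be distinct, with empirical measure $\widehat\mu$ and potential $\phi$. The minimizers of $|x_i-z|+\phi(z)$ over $\Omega$ form the set*
$$V_i=\{y\in\Omega:\ \phi(x_i)-\phi(y)=|x_i-y|\}.$$
*Up to null sets, these cells partition $\Omega$ and do not depend on the choice of $\phi$. Each $V_i$ has area $1/N$ and is star-shaped about $x_i$, and $\nabla\phi(y)=(x_i-y)/|x_i-y|$ almost everywhere on it. Moreover,*
$$W(\widehat\mu,\mu^*)=\sum_i\int_{V_i}|y-x_i|\,dy\ \ge\ \frac1{3\sqrt N}.\tag{2}$$

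Thus each agent jumps to a uniform point of its own cell, and the positions remain distinct almost surely. Let $e_k=W(\widehat\mu_k,\mu^*)$.

**Theorem 1 (Iterated-logarithm law for the error).** *Under Assumption 1, the following hold with absolute constants.*

*(a) For every initial configuration and every $k\ge1$,*
$$c\,e_0\sqrt{L_k/N}\ \le\ \mathbb E\,e_k\ \le\ C\sqrt{L_k/N}.$$

*(b) With probability at least $1-C/\log N$, the same bounds hold for $e_k$ itself, simultaneously for $1\le k\le N^{1/3}$.*

*(c) If the initial positions are independent samples of $\mu^*$, then (a) and (b) hold for $k\ge0$, with $L_{k+1}$ in place of $L_k$ and without the factor $e_0$.*

In [1] the agents start as independent samples of a density $\mu_0$. If $\mu_0\ne\mu^*$, then $e_0\to W(\mu_0,\mu^*)>0$ as $N\to\infty$, and the successive errors are of order
$$\sqrt{\frac{\log N}N},\qquad\sqrt{\frac{\log\log N}N},\qquad\sqrt{\frac{\log\log\log N}N},\qquad\dots$$

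**Corollary 1 (Number of stages).** *Let $K$ exceed a suitable absolute constant, and let $\tau=\min\{k:e_k\le K/\sqrt N\}$. With probability at least $1-C/\log N$,*
$$\log^*N-\log^*(CK^2/e_0^2)\ \le\ \tau\ \le\ \log^*N .$$

In particular, no fixed number of stages attains the optimal order for all $N$. The upper bounds hold because short independent moves create fluctuations on few scales.

**Lemma 2 (Error after one stage).** *Let $Y_1,\dots,Y_N$ be independent points of $\Omega$ with empirical measure $\nu$. Let $x_1,\dots,x_N\in\Omega$ be fixed, and put $s=N^{-1}\sum_i\mathbb E|Y_i-x_i|$. Then $Z=\sqrt N\,W(\nu,\mathbb E\nu)$ satisfies*
$$\mathbb EZ\le C\sqrt{\log(2+s\sqrt N)},\qquad\operatorname{Var}Z\le\sqrt2\,s .$$

**Remark 1 (Short steps).** We do not prove a sharp law for (1) with small $\epsilon$. The logarithm can still be removed by a simple variant, in which each agent draws a goal uniformly from its cell and advances toward it by the smaller of $\epsilon$ and the distance to the goal.

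Indeed, put $\vartheta=\min\{1,\epsilon/\sqrt2\}$. Given stage $k$, the mean step length $s$ is at least $\vartheta e_k$, and the mean of $\widehat\mu_{k+1}$ is within $e_k-s$ of $\mu^*$. By Lemma 2, fluctuations add at most $s/2+C/\sqrt N$ to the expected error. Hence
$$\mathbb Ee_k\le(1-\vartheta/2)^ke_0+\frac{C}{\vartheta\sqrt N}.$$

**Remark 2 (Finite versus continuum populations).** Theorem 1 does not follow from the continuum process, which can cycle. The density $2(1-y_1)$ has potential $-y_1$, and the minimizers form the whole horizontal segment from the agent to the right side of $\Omega$. Uniform sampling gives the density $2y_1$, and the next stage restores $2(1-y_1)$. The convergence argument for [1, Theorem 2] treats this segment as ending at the agent's Monge image, which is not the case here. We do not use that theorem.

## 4 Persistence of Poisson statistics

From now on we dilate $\Omega$ by $\sqrt N$, so that every cell has area one. Write $w_k=\sqrt N e_k$. The potential and discrepancy at stage $k$ then satisfy $\int\phi_k\,d\xi=Nw_k$.

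Choose $h\in[1,2)$ so that $\sqrt N/h$ is a power of two. A square of *level* $u$ has side $h2^u$, and we use the nested partitions into such squares. The lower bound repeats two implications:

1. If the agents look Poisson at scale $R$, their potential is nearly affine with slope one at scale $(\log R)^c$.
2. Such a potential has thin cells, so the next configuration looks Poisson at scale $(\log R)^{c'}$.

### 4.1 Flatness of the potential

Near a slope $m$ with $|m|$ close to one, the Lipschitz constraint leaves more room across $m$ than along it. For $0<\kappa\le1$ and $|m|\le1$, define
$$a(m)=1+\kappa-|m|^2,\qquad b(m)=a(m)^{3/4}.$$
Let $T_m$ be the symmetric matrix with eigenvalue $a(m)^{-1/4}$ along $m$ and $a(m)^{1/4}$ across $m$, with arbitrary axes if $m=0$. Its determinant is one, so it preserves the Poisson law. Put $\theta(z)=\min\{z,z^2\}$.

**Lemma 3 (Room in the Lipschitz constraint).** *Let $v\in\mathbb R^2$ and $z=|T_mv|/b(m)$.*

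*(a) If $1-|m|^2\ge\kappa$ and $z\le1/5$, then $|m+v|\le1$.*

*(b) If $|m+v|\le1$, then*
$$\mathcal D(m,v):=b(m)+\nabla b(m)\cdot v-b(m+v)\ \ge\ c\,b(m)\,\theta(z).$$

**Lemma 4 (Anisotropic matching bound).** *Let $Q$ be a square of sufficiently large side $\ell$. Let $T$ be symmetric with $\det T=1$ and $\|T\|\le\ell^{1/4}$. Let $\Gamma_T(Q)$ be the supremum of $\int g\,d\xi$ over Lipschitz functions vanishing outside $Q$ with $|g|\le\ell$ and $|T\nabla g|\le1$. For a Poisson process,*
$$\mathbb E\big(c|Q|\sqrt{\log\ell}-\Gamma_T(Q)\big)_+\le C|Q|\,\ell^{-1/2}.$$

By Lemmas 3(a) and 4, perturbations of a slope $m$ can gain a multiple of $b(m)\sqrt{\log\ell}$ per unit area. Lemma 3(b) will show that such a gain uses up a fixed fraction of $b$ on passing to smaller scales. Repeating this forces a nearly optimal function to be flat.

**Theorem 2 (Flat or improvable).** *There are $\gamma\in(0,1)$ and $U_0$ with the following property. For a square $Q_0$ of level $U\ge U_0$, there is a set $\mathcal G$ of configurations in $Q_0$, of Poisson probability at least $1-U^{-\gamma}$, such that for every $\omega\in\mathcal G$ and every 1-Lipschitz $\phi$ on $Q_0$, at least one of the following holds.*

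*(a) For every level $0\le u\le\log_2U$, the average of $1-|m_B|^2$ over the level-$u$ squares $B\subset Q_0$ is at most $U^{-\gamma}$.*

*(b) Some $(1+2^{-U/4})$-Lipschitz function $\psi$, equal to $\phi$ on $\partial Q_0$, satisfies $\int_{Q_0}(\psi-\phi)\,d\xi\ge|Q_0|$.*

The set $\mathcal G$ does not depend on $\phi$. We may therefore apply the theorem to a potential that depends on all the agents, including those outside $Q_0$.

### 4.2 From flatness to the next configuration

The next lemma uses the fact that cells for the distance cost are star-shaped about their agents.

**Lemma 5 (Flat potentials have thin cells).** *Let $\phi$ and $V_i$ be the potential and cells of any configuration of distinct points. For every square $B$ of side $t$ in the domain,*
$$\sum_i|V_i\cap B|^2\le C\,t^3\,(1-|m_B|^2)^{1/4}.$$

Let $P_i$ be the conditional law of $x_i(k)$ given the past. These laws sum to Lebesgue measure. Define
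$$q_k(u)=1-\operatorname*{avg}_{B\text{ of level }u}\ \min\Big\{1,\sum_iP_i(B)^2\Big\}.$$
In view of (F3), this measures the fraction of level-$u$ squares in which stage $k$ looks Poisson.

**Lemma 6 (Transfer of Poisson events).** *Let $2^u\le N^{1/68}$, and consider an event for a level-$u$ square with Poisson probability at least $1-\eta$. Given the past, with probability at least $1-CN^{-1/2}$, the stage-$k$ configuration satisfies the translated event in a fraction at least $q_k(u)-\eta-2^{-u}$ of the level-$u$ squares.*

## 5 Conclusion

With exact potentials and an inactive step bound, the process of [1] has error of order $\sqrt{L_k/N}$ after $k$ stages and reaches the quantization order in $\log^*N+O(1)$ stages. Feedback removes the sampling logarithm, while the thin cells of the distance cost prevent this from happening in a bounded number of stages. We have not determined the sharp law for small step bounds, for nonuniform targets, or for the approximate potentials of the distributed algorithm in [1].

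## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 1

The Lipschitz bound gives $|x_i-z|+\phi(z)\ge\phi(x_i)$, with equality exactly on $V_i$, which contains $x_i$. Equality at $y$ forces equality along $[x_i,y]$, so $V_i$ is star-shaped. The gradient formula holds because Lipschitz functions that agree on a set have equal gradients almost everywhere on it.

For $i\ne l$, the difference $|y-x_i|-|y-x_l|$ is constant on $V_i\cap V_l$. This set therefore lies in a hyperbola or a line, and is null. By duality, every optimal plan sends the mass at $x_i$ into $V_i$, so $|V_i|\ge1/N$. All these inequalities must be equalities, and the plan sends $x_i$ onto $\mu^*|_{V_i}$.

This proves the cost formula and the independence from $\phi$. It also determines $\phi$ up to a constant. By compactness, the normalized potential depends continuously on the positions, so the transition rule is measurable.

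Among sets of area $1/N$, the disc centered at $x_i$ minimizes the mean distance to $x_i$. That mean is $2/(3\sqrt{\pi N})$, which gives (2). ∎

### A.2 Proof of Lemma 2

We have $\operatorname{Var}e^{\mathrm ip\cdot Y_i}\le\mathbb E|e^{\mathrm ip\cdot Y_i}-e^{\mathrm ip\cdot x_i}|^2\le2|p|\,\mathbb E|Y_i-x_i|$. By independence,
$$\mathbb E|f_\nu(p)-f_{\mathbb E\nu}(p)|^2\le N^{-1}\min\{1,2s|p|\}.$$
Applying (F1) with $t=1/N$ gives
$$\mathbb EZ\le4+\Big(\sum_{p\ne0}|p|^{-2}e^{-2|p|^2/N}\min\{1,2s|p|\}\Big)^{1/2}.$$
The ranges $|p|\le1/s$ and $|p|>\sqrt N$ each contribute at most $C$ to the sum. The remaining terms contribute at most $C\log(2+s\sqrt N)$.

Replacing $Y_i$ by $x_i$ in $\nu$, with $\mathbb E\nu$ held fixed, changes $Z$ by at most $|Y_i-x_i|/\sqrt N$. The Efron–Stein inequality gives $\operatorname{Var}Z\le N^{-1}\sum_i\mathbb E|Y_i-x_i|^2\le\sqrt2\,s$. ∎

### A.3 Proof of Lemma 3

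Write $a=a(m)\le2$. In components along and across $m$, we have $z^2=v_\parallel^2/a^2+v_\perp^2/a$.

*(a)* Here $|m\cdot v|\le az$, $|v|^2\le2az^2$ and $a\le2(1-|m|^2)$. Hence $|m+v|^2\le|m|^2+a/2\le1$.

*(b)* Put $s=-(2m\cdot v+|v|^2)/a>-1$ and $y=|v|/\sqrt a$. Direct computation gives
$$\frac{\mathcal D(m,v)}{b(m)}=1+\tfrac34s-(1+s)^{3/4}+\tfrac34y^2\ \ge\ c\,\theta(|s|)+\tfrac34y^2 .$$
If $|m|\ge1/2$, then $|v_\parallel|/a\le2|m\cdot v|/a\le|s|+y^2$. If $|m|<1/2$, then $a\ge3/4$ and $z\le2y$. In both cases $z\le|s|+y^2+2y$. Therefore $\theta(z)\le16\max\{\theta(|s|),y^2\}$, which proves the claim. ∎

### A.4 Proof of Lemma 4

Let $s=\ell^{1/4}$, and tile the plane by the images $TS$ of grid squares $S$ of side $s$. The tiles have area $s^2$ and diameter at most $\sqrt{2\ell}$. So between $s^6/2$ and $s^6$ of them lie in $Q$.

On each such tile use $g=g_0\circ T^{-1}$, where $g_0$ is 1-Lipschitz and vanishes outside $S$. Then $|T\nabla g|\le1$ and $|g|\le s$. Hence $\Gamma_T(Q)$ is at least the sum of the suprema over the individual tiles.

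Since $T$ preserves the Poisson law, these suprema are independent copies of the variable in (F2). That variable is at most $s|\xi|(S)$, so its second moment is at most $Cs^6$. The sum thus has mean at least $c\ell^2\sqrt{\log\ell}$ and standard deviation at most $Cs^6=C\ell^{3/2}$. ∎

### A.5 Proof of Lemma 5

Let $\alpha_i=|V_i\cap B|$, and let $\varrho$ be the radial function of $V_i$ about $x_i$. Since $V_i$ is star-shaped and has area one, $\int\varrho^2=2$. A ray meets $B$ in a segment of length at most $\sqrt2\,t$. So the part of $V_i\cap B$ seen from $x_i$ in a set $\Theta$ of directions has area at most
$$\sqrt2\,t\int_\Theta\varrho\ \le\ 2t\,\operatorname{length}(\Theta)^{1/2}.$$

The unit vectors within $\eta$ of $m_B$ form a set of length at most $C\eta$. By the gradient formula in Lemma 1, the part of $V_i\cap B$ where $|\nabla\phi-m_B|\le\eta$ therefore has area at most $Ct\sqrt\eta$. Taking $\eta=c\alpha_i^2/t^2$ makes this at most $\alpha_i/2$, and so
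$$\int_{V_i\cap B}|\nabla\phi-m_B|^2\ge c\,\alpha_i^5/t^4 .$$
Since $|\nabla\phi|=1$ almost everywhere, the left sides sum to $t^2(1-|m_B|^2)$. Hölder's inequality $\sum\alpha_i^2\le(\sum\alpha_i)^{3/4}(\sum\alpha_i^5)^{1/4}$, with $\sum\alpha_i=t^2$, finishes the proof. ∎

### A.6 Proof of Lemma 6

By (F3), the conditional mean of the fraction is at least $q_k(u)-\eta$. Let $t=h2^u$. Moving one agent affects at most two of the $N/t^2$ squares, so by Efron–Stein the conditional variance is at most $4t^4/N$. Chebyshev's inequality bounds the failure probability by $C2^{6u}/N\le CN^{-1/2}$. ∎

## Appendix B: Proofs of Theorems

### B.1 Proof of Theorem 1

This proof uses Theorem 2, which is proved independently in B.2.

*(i) Upper bounds.* By Lemma 1, given stage $k$, the mean of $\widehat\mu_{k+1}$ is $\mu^*$ and the mean step length in the unit square is $e_k$. Lemma 2 gives
$$\mathbb E[w_{k+1}\mid x(k)]\le C\sqrt{\log(2+w_k)},\qquad\operatorname{Var}(w_{k+1}\mid x(k))\le\sqrt2\,e_k .$$
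Since $\log(2+C_0\sqrt{L_k})\le(1+\log(2+C_0))L_{k+1}$, we can fix an absolute constant $C_0\ge2$ such that
$$C\sqrt{\log(2+C_0\sqrt{L_k})}\le(C_0-1)\sqrt{L_{k+1}}\quad\text{for all }k .$$
We have $w_0\le C_0\sqrt{L_0}$. Jensen's inequality and induction give $\mathbb Ew_k\le C_0\sqrt{L_k}$.

If $w_k\le C_0\sqrt{L_k}$, Chebyshev's inequality shows that the corresponding bound fails at stage $k+1$ with conditional probability at most $\sqrt2e_k/L_{k+1}$. This is at most $2/\log N$ for $k=0$, and at most $C\sqrt{\log N/N}$ afterwards. Hence, with probability at least $1-C/\log N$,
$$w_k\le C_0\sqrt{L_k}\qquad\text{for all }k\le N^{1/3}+1.\tag{3}$$

*(ii) Choice of scales.* Let $L_*$ be a large absolute constant. The lower bounds follow from (2) if $L_k<L_*$ or if $e_0\le N^{-1/4}$. So assume $e_0>N^{-1/4}$ and $1\le k\le k_*$, where $k_*$ is the last index with $L_{k_*}\ge L_*$. In particular $N$ is large, and $k_*\le\log^*N\le N^{1/3}$.

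Set $\beta=\min\{\gamma/32,1/68\}$ and $u_k=\lfloor\beta L_k\rfloor$. For large $L_*$ we have $u_k\ge\max\{U_0,\beta L_k/2\}$. For $k<k_*$ we also have $\log_2u_k\ge L_{k+1}/2$. Thus
$$2^{u_1}\le N^{1/68},\qquad u_{k+1}\le\tfrac\gamma{16}\log_2u_k\quad(k<k_*).\tag{4}$$

At each stage $k\le k_*$, apply Lemma 6 at level $u_k$ to two events. The first is the event $\mathcal G$ of Theorem 2. The second is
$$\Gamma_I(B)\ge c|B|\sqrt{u_k}.\tag{5}$$
For small enough $c$, Lemma 4 shows that (5) has Poisson probability at least $1-C2^{-u_k/2}$. All these conclusions and (3) hold together with probability at least $1-C/\log N$. We work on that event.

*(iii) The first stage.* We claim that
$$q_1(u_1)\ge e_0/12-C2^{-u_1}.\tag{6}$$
Consider the initial cells. The mean distance from a point to its agent is $w_0$, and every such distance is at most $\sqrt{2N}$. So the points $y\in V_i$ with $|y-x_i|\ge w_0/2$, taken over all $i$, have total area at least $Ne_0/(2\sqrt2)$. The midpoints $z=(x_i+y)/2$ stay in their cells, and hence cover an area at least $Ne_0/12$.

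For such a midpoint put $r=|y-x_i|/2\ge w_0/4$ and $\mathbf n=(x_i-y)/|x_i-y|$. Comparison with the values at $x_i$ and $y$ gives
$$r-|r\mathbf n-v|\ \le\ \phi_0(z+v)-\phi_0(z)\ \le\ |r\mathbf n+v|-r .$$
Both bounds are within $|v|^2/(2r)$ of $\mathbf n\cdot v$. If a square $B$ of side $t=h2^{u_1}$ contains $z$, the divergence theorem gives $|m_B-\mathbf n|\le4t/r$. Therefore $1-|m_B|^2\le Ct/w_0$.

Since $w_0\ge N^{1/4}\ge2^{17u_1}$, Lemma 5 yields $\sum_i|V_i\cap B|^2\le C2^{-u_1}$. These squares make up a fraction at least $e_0/12$ of the partition, which proves (6).

*(iv) From one stage to the next.* Let $k<k_*$, $U=u_k$ and $u=u_{k+1}$. Suppose alternative (b) of Theorem 2 holds for $\phi_k$ in a fraction $f$ of the level-$U$ squares. Replace $\phi_k$ by the corresponding $\psi$ in each of them. The result is $(1+2^{-U/4})$-Lipschitz on the whole domain, so duality gives
$$Nw_k+fN\le(1+2^{-U/4})Nw_k .$$
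By (3), $f\le C2^{-U/4}\sqrt U$. Hence alternative (a) holds in a fraction at least $q_k(U)-CU^{-\gamma}$ of the level-$U$ squares.

Inside each such square, Lemma 5, Jensen's inequality and (4) give
$$\operatorname*{avg}_{B\text{ of level }u}\ \sum_i|V_i\cap B|^2\le C2^{3u}U^{-\gamma/4}\le C2^{-u},$$
where the $V_i$ are the stage-$k$ cells. Since also $U^{-\gamma}\le2^{-u}$, we obtain
$$q_{k+1}(u_{k+1})\ge q_k(u_k)-C2^{-u_{k+1}}.$$
The $u_k$ are strictly decreasing integers, so the accumulated losses are at most twice the last one. Together with (6), this gives
$$q_k(u_k)\ge e_0/12-C2^{-u_k}\qquad(1\le k\le k_*).$$

*(v) Lower bounds.* A sum of 1-Lipschitz functions that vanish outside distinct squares of a partition is 1-Lipschitz. So $Nw_k\ge\sum_B\Gamma_I(B)$, where the sum runs over the level-$u_k$ squares. Counting the squares in which (5) holds gives
$$w_k\ge c\sqrt{u_k}\,\big(e_0/12-C2^{-u_k/2}\big)\ge c\,e_0\sqrt{L_k}-C .$$
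Since $w_k\ge1/3$, the additive constant can be absorbed, and $w_k\ge c\,e_0\sqrt{L_k}$. This proves (b). Our event has probability at least $1/2$ when $L_*$ is large, so (a) follows too.

*(vi) Uniform initial positions.* Relabel the initial sample as stage $1$, with every $P_i$ uniform on the domain. Lemma 2 applies with $s\le\sqrt2$, which starts the induction in (i). For a square of side $t$ we have $\sum_iP_i(B)^2=t^4/N$, so (6) holds with $1$ in place of $e_0/12$. The remaining steps are unchanged, and (c) follows. ∎

*Proof of Corollary 1.* We may assume that $N$ is large, and we work on the event in (b). The upper bound at $k=\log^*N$ gives $\tau\le\log^*N$. The lower bound, which is trivial at $k=0$, gives $L_\tau\le CK^2/e_0^2$. Finally, $\log^*N=\tau+\log^*L_\tau$. ∎

### B.2 Proof of Theorem 2

*(i) Setup.* Extend $\phi$ to a 1-Lipschitz function on the plane, and let $\omega$ be Poisson on $Q_0$. Let $\Lambda$ be the largest power of two with $5\Lambda^{144}\le U$. Set
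$$\kappa=\Lambda^{-4},\qquad n=\Lambda^{24},\qquad\Delta=\Lambda^{120},\qquad\ell_j=h2^{j\Delta}\quad(0\le j\le n).$$
Let $\mathcal Q_j$ be the partition of $Q_0$ into half-open squares of side $\ell_j$. Define
$$A_j=\operatorname*{avg}_{Q\in\mathcal Q_j}b(m_Q),\qquad G_j=\frac1{|Q_0|\sqrt\Delta}\sum_{Q\in\mathcal Q_j}\int_Q\big(\phi-\langle\phi\rangle_Q\big)\,d\xi .$$
Since $b$ is concave, $A_0\le\dots\le A_n\le2$.

All the matrices $T_m^{\pm1}$ have norm at most $\Lambda$. Choose a maximal $(2\Lambda)^{-1}$-separated subset $\mathcal T$ of $\{T_m:|m|\le1\}$ in the operator norm. It has at most $C\Lambda^6$ elements. Every $m$ has an *associated* $T\in\mathcal T$ with
$$\tfrac12|T_mv|\le|Tv|\le2|T_mv|\qquad\text{for all }v.$$

We write $O_*(\alpha)$ for a quantity bounded in absolute value by a random variable that has mean at most $C\alpha$ and does not depend on $\phi$. A bound for each fixed $T$ becomes a bound for a $\phi$-dependent choice of $T$ by summing over $\mathcal T$. This costs a factor $C\Lambda^6$.

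*(ii) Smoothing.* For $T\in\mathcal T\cup\{I\}$, let $\phi^{T,r}(x)$ be the average of $\phi(x+Ty)$ over $|y|\le r$. This function is 1-Lipschitz and within $\Lambda r$ of $\phi$, and its gradient is $(C\Lambda/r)$-Lipschitz. We claim that, for a square $Q\subset Q_0$ of side $\ell$ and for $r\le2\ell$,
$$\int_Q\phi^{T,r}d\xi=\langle\phi\rangle_Q\,\xi(Q)+O_*\big(|Q|\Lambda\ell/r\big),\tag{7}$$
with one error bound valid for all $T$.

Translate $Q$ to $[0,\ell]^2$. Put $f=\phi^{T,r}-\langle\phi\rangle_Q$ and $X(x)=\xi([0,x_1]\times[0,x_2])$. Integration by parts in both variables gives
$$\Big|\int_Qf\,d\xi\Big|\le\|f\|_\infty|X(\ell,\ell)|+\|\nabla f\|_\infty\int_0^\ell\big(|X(s,\ell)|+|X(\ell,s)|\big)ds+\|\partial_{12}f\|_\infty\int_Q|X| .$$
The three norms on $Q$ are at most $C\Lambda\ell$, $1$ and $C\Lambda/r$. Since $\mathbb E|X(x)|\le\ell$, this proves (7).

*(iii) A gain requires a decrease of $A$ toward smaller scales.* We show that, for $1\le j\le n$ and simultaneously for all $\sigma\ge\Lambda^9$,
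$$G_j-G_{j-1}\le C\sigma(A_j-A_{j-1})+CA_j/\sigma+O_*(\Lambda^{-20}).\tag{8}$$

Fix $Q\in\mathcal Q_j$. Put $r=\ell_{j-1}$ and $r'=\Lambda^{-32}\ell_j>r$, and define
$$H(y)=\frac y{2\pi}\Big(\frac1{\max(|y|,r')^2}-\frac1{\max(|y|,r)^2}\Big),\qquad J(y)=\int_QH\big(T^{-1}(y-x)\big)\,d\xi(x).$$
The field $H$ is odd, Lipschitz and supported in $|y|\le r'$. Its divergence is the uniform density on the disc of radius $r'$ minus that on the disc of radius $r$. Integrating by parts, and using $\det T=1$ and $\int J=0$, we get
$$\int_Q(\phi^{T,r}-\phi^{T,r'})\,d\xi=\int_{\mathbb R^2}(\nabla\phi-m_Q)\cdot TJ\,dy.\tag{9}$$

Direct integration gives $\int|H|^2\le C\Delta$, $\int|H|^4\le C$ and $\int|\nabla H|^2\le C/r^2$. The Poisson moment formulas are $\mathbb E(\int f\,d\xi)^2=\int f^2$ and $\mathbb E(\int f\,d\xi)^4=3(\int f^2)^2+\int f^4$. For fixed $T$, they give
$$\mathbb E|J(y)|^2\le C\Delta,\qquad\mathbb E|J(y)|^4\le C\Delta^2,\qquad\mathbb E|\nabla J(y)|^2\le C\Lambda^2/r^2 .$$
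We draw three consequences, still for fixed $T$.

- The field $J$ vanishes at distance more than $\Lambda r'=\Lambda^{-31}\ell_j$ from $Q$. So the part of the right side of (9) outside $Q$ is $O_*(\Lambda^{-30}\sqrt\Delta\,|Q|)$.
- On each $Q'\in\mathcal Q_{j-1}$ inside $Q$, replace $\nabla\phi$ by its mean $m_{Q'}$. By the Poincaré inequality for $J$, this changes (9) by at most $C\Lambda r\int_Q|\nabla J|=O_*(\Lambda^2|Q|)$.
- Values of $J$ at distance more than $2\Lambda r'$ are independent. So $\langle|J|^2\rangle_Q$ has standard deviation at most $C\Lambda^{-31}\Delta$.

Now take $T$ associated with $m_Q$. Put $v=m_{Q'}-m_Q$ on each $Q'$, and let $\zeta=|J|/\sqrt\Delta$. Apply (7) on each $Q'$ with radius $r$, and on $Q$ with radius $r'$. The resulting error is $O_*(\Lambda^{33}|Q|)$. Since $\sqrt\Delta=\Lambda^{60}$, we obtain
$$\frac{\sum_{Q'}\langle\phi\rangle_{Q'}\xi(Q')-\langle\phi\rangle_Q\xi(Q)}{|Q|\sqrt\Delta}\le\big\langle|Tv|\,\zeta\big\rangle_Q+O_*(\Lambda^{-24}),\tag{10}$$
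together with
$$\langle\zeta^2\rangle_Q\le C+O_*(\Lambda^{-25}),\qquad\langle\zeta^4\rangle_Q=O_*(\Lambda^6).\tag{11}$$

For all $z,\zeta\ge0$ and $\sigma>0$,
$$z\zeta\le\sigma\theta(z)+\zeta^2/\sigma+z\zeta^4/\sigma^3 .$$
This is Young's inequality when $z\le1$. When $z>1$, the first term suffices if $\zeta\le\sigma$ and the last suffices otherwise.

Take $z=|T_{m_Q}v|/b(m_Q)$. Lemma 3(b) and the bound $|T_{m_Q}v|\le2\Lambda$ give
$$|Tv|\,\zeta\le C\sigma\,\mathcal D(m_Q,v)+2b(m_Q)\zeta^2/\sigma+4\Lambda\zeta^4/\sigma^3 .$$
As $\langle v\rangle_Q=0$, we have $\langle\mathcal D(m_Q,v)\rangle_Q=b(m_Q)-\operatorname{avg}_{Q'}b(m_{Q'})$. Insert these facts and (11) into (10), and average over $Q\in\mathcal Q_j$. The left side becomes $G_j-G_{j-1}$, and $\Lambda^7/\sigma^3\le\Lambda^{-20}$. This proves (8).

We also have $G_0=O_*(1)$, because $\ell_0\le2$ and $\mathbb E|\xi|(Q_0)=2|Q_0|$.

*(iv) A competitor.* We show that, if alternative (b) fails, then
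$$c\sqrt j\,(A_j-2\Lambda^{-3})\le G_j+O_*(\Lambda^{-20})\qquad(1\le j\le n).\tag{12}$$

For each $Q\in\mathcal Q_j$ with $1-|m_Q|^2\ge\kappa$, take $T$ associated with $m_Q$. Since $\ell_j\ge2^\Delta$, Lemma 4 applies and $\Lambda^6\ell_j^{-1/2}\le C$. It provides a function $g_Q$ vanishing outside $Q$ with
$$|g_Q|\le\ell_j,\qquad|T\nabla g_Q|\le1,\qquad\int g_Q\,d\xi\ge c|Q|\sqrt{j\Delta}-O_*(|Q|).$$
On the other squares $b(m_Q)\le2\Lambda^{-3}$, and we set $g_Q=0$. Define
$$F=\phi^{I,2\ell_j}+\frac1{40\pi}\sum_{Q\in\mathcal Q_j}b(m_Q)\,g_Q .$$

For $x\in Q$, the disc of radius $2\ell_j$ about $x$ contains $Q$, and $Q$ occupies a fraction $1/(4\pi)$ of it. So $\nabla F(x)$ is a convex combination of $m_Q+\frac1{10}b(m_Q)\nabla g_Q(x)$ and a vector of norm at most one. By Lemma 3(a), $F$ is 1-Lipschitz. Also $|F-\phi|\le3\ell_j$.

To restore the boundary values, let $R=h2^U$ and
$$\chi(x)=\min\{1,\operatorname{dist}(x,\partial Q_0)/\sqrt R\},\qquad\psi=\phi+\chi\,(F-\phi).$$
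For large $U$ we have $3\ell_n/\sqrt R\le2^{-U/4}$. Hence $\psi$ is $(1+2^{-U/4})$-Lipschitz, and it equals $\phi$ on $\partial Q_0$.

The set $\{\chi<1\}$ has area at most $4R^{3/2}$, so $\int_{Q_0}(\psi-F)\,d\xi=O_*(|Q_0|)$. Applying (7) on each $Q\in\mathcal Q_j$ now gives
$$\frac1{|Q_0|\sqrt\Delta}\int_{Q_0}(\psi-\phi)\,d\xi\ \ge\ c\sqrt j\,(A_j-2\Lambda^{-3})-G_j-O_*(\Lambda/\sqrt\Delta).$$
If (b) fails, the left side is less than $\Delta^{-1/2}$. This proves (12).

*(v) Iteration.* Add the random bounds for $G_0$ and for the errors in (8) and (12), over all $j\le n$. The sum depends only on $\omega$, and its mean is at most $C\Lambda^4$. Let $\mathcal G$ be the event that it is at most $\Lambda^5$. This event has probability at least $1-C/\Lambda$.

Suppose that $\omega\in\mathcal G$ and that (b) fails. Let $M\ge2$ be a power of two, and let $j$ and $j'=j/M^2$ be powers of two in $[\Lambda^{18},n]$. Sum (8), using $\sigma=\sqrt{j'}$ for indices up to $j'$ and $\sigma=M\sqrt j$ for the remaining indices up to $j$. By monotonicity of the $A_j$,
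$$G_j\le C\sqrt j\,A_j/M+CM\sqrt j\,(A_j-A_{j'})+\Lambda^5 .$$
Combine this with (12) and divide by $\sqrt j\ge\Lambda^9$ to get
$$cA_j\le CA_j/M+CM(A_j-A_{j'})+C\Lambda^{-3}.$$

Fix $M$ as an absolute constant with $C/M\le c/2$. Then, for an absolute $c_1\in(0,1)$,
$$A_{j'}\le(1-c_1)A_j+C\Lambda^{-3}.$$
Starting from $j=n$, we can apply this $\lfloor3\log\Lambda/\log M\rfloor$ times. By monotonicity, $A_1\le C\Lambda^{-c_2}$ for an absolute $c_2>0$.

Finally, $1-|m|^2\le b(m)$, and the average of $1-|m_B|^2$ does not increase when the partition is refined. That average is therefore at most $C\Lambda^{-c_2}$ at every level $u\le\Delta$. Since $\Lambda\ge cU^{1/144}$, we have $\Delta\ge\log_2U$ for large $U$. Alternative (a) and the probability bound follow for $\gamma$ small enough and $U_0$ large enough. ∎
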